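# A firmly nonexpansive operator with no nontrivial norm-convergent orbit, and the limits of SuperMann

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SuperMann scheme of Themelis and Patrinos lets a fixed-point iteration follow arbitrary directions whose length is at most a multiple of the residual. Without regularity assumptions it guarantees weak convergence and square-summable residuals. We show that, short of landing exactly on a solution, no choice of starting point or of such directions improves either guarantee in general, even if the operator is fully known. On every infinite-dimensional separable Hilbert space we construct a $C^\infty$ convex function whose gradient step is firmly nonexpansive, has a unique fixed point, and has no other norm-convergent orbit. No nonterminating run of SuperMann with such directions converges in norm for this operator. The gradient flow and the proximal point algorithm with bounded stepsizes also fail to converge in norm from *every* nonoptimal point, whereas the classical counterexamples concern particular starting points. A second operator, in the plane, makes the residual rate $o(1/\sqrt k)$ sharp for all these runs at once.

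## I. Introduction

Many splitting algorithms for convex optimization are Krasnosel'skiĭ–Mann (KM) iterations of a nonexpansive operator $T$. In a Hilbert space their general theory gives two conclusions: the iterates converge weakly to a fixed point, and the norms of the residual $R=\mathrm{id}-T$ are square summable.

The SuperMann scheme [1] keeps both conclusions while letting the user supply a direction $d_k$ at each iteration, subject only to $\|d_k\|\le D\|Rx_k\|$. Good directions give superlinear convergence at regular solutions. Its theorems on linear convergence and on the Dennis–Moré condition, however, take convergence in norm as a hypothesis.

Norm convergence of KM iterations can fail, as Genel and Lindenstrauss showed [3]. Counterexamples followed for gradient flows [4], the proximal point algorithm [5], [7], alternating projections [6] and Douglas–Rachford splitting [8], [9], and recently for Cesàro means [10] and FISTA [11]. Each provides an operator together with a suitable starting point. This leaves two remedies open: start elsewhere, or steer the iteration with better directions. We construct one operator for which neither helps.

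### A. Proposed methodology

As in [4], [6], the iterate is carried from one coordinate to the next by a slow rotation that hardly changes its norm. We realize the rotation with circular cones that close gradually, and add two ingredients. The apex of each cone lies slightly behind the solution, so that a point being pushed towards the solution stops short of it. Each cone also acts on *all* earlier coordinates, so that it picks up what is left there, whatever its direction.

### B. Contributions

1. In infinite dimension we construct a firmly nonexpansive gradient step $T$ with $\operatorname{fix}T=\{0\}$ for which a large class of Fejér-type sequences cannot converge to $0$ in norm without reaching it (Theorem IV.6).
2. We deduce that no nonterminating run of SuperMann with $\|d_k\|\le D\|Rx_k\|^\nu$ converges to $0$ in norm, for any $D\ge0$ and $\nu\in(0,1]$ (Theorem V.1).
3. We show that norm convergence fails from every nonzero point for KM iterations, Cesàro means, the gradient flow, and proximal iterations under a mild growth bound on the stepsizes. For alternating projections and Douglas–Rachford splitting on an associated pair of sets, it fails from every point off one line (Theorem V.3).
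4. In the plane, we show that the rate $o(1/\sqrt k)$ for the best residual is sharp simultaneously for all nonterminating runs with $\|d_k\|\le D\|Rx_k\|$ (Theorem VI.1).

Neither operator has a metrically subregular residual, so there is no conflict with the local theory of [1].

### C. Paper organization

Section II explains the difficulty informally, and Section III fixes notation. Section IV builds the first operator. Section V draws the consequences and shows in which respects they are best possible. Section VI treats the residual rate. The longer proofs are in the appendices.

## II. Motivating examples

Hundal's example yields the operator $T=\Pi_V\Pi_K\Pi_V$, where $V$ is a hyperplane and $K$ is a convex cone [6], [8]. Every $x\in V$ in the polar cone of $K$ has $Tx=0$, and KM iterations started there converge at least linearly. Thus the cone that traps one orbit sends many others straight to the solution.

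Now replace a constraint $y\ge0$ on one coordinate by $y\ge-\varepsilon$. A point with $y<-\varepsilon$ is pushed only as far as $-\varepsilon$. This remainder must eventually be removed, since $0$ is to be the only fixed point. Let $y'$ be a new coordinate and let $\varepsilon'\ll\varepsilon$. Impose
$$|y|\sin\vartheta\le(y'+\varepsilon')\cos\vartheta$$
with $\vartheta$ increasing slowly from $0$. The point turns about the apex $(0,-\varepsilon')$ and keeps its distance from it. So $|y|$ decreases, while the norm loses at most about $\varepsilon'$. The construction repeats this step indefinitely.

## III. Notation and known results

### A. Hilbert spaces and nonexpansive operators

Except in Section VI, $\mathcal H$ is a real Hilbert space with orthonormal basis $(e_n)_{n\ge1}$. We write $P_n$ for the projection onto $\operatorname{span}\{e_1,\dots,e_n\}$, $\Pi_C$ for the projection onto a closed convex set $C$, and $[t]_+=\max\{t,0\}$.

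An operator $T$ is *firmly nonexpansive* (FNE) if $2T-\mathrm{id}$ is nonexpansive. Then $R=\mathrm{id}-T$ is FNE too. The FNE operators are exactly the resolvents of maximally monotone operators, and they form a convex set [2]. If $T$ is FNE, then $\operatorname{fix}T$ is contained in each of the sets
$$C_w=\{z:\langle Rw,w-z\rangle\ge\|Rw\|^2\}.$$

### B. The SuperMann scheme

All our operators are FNE, and we apply the scheme with averaging constant $\alpha=1/2$. Its parameters include $c_0,c_1\in[0,1)$, $\sigma\in(0,1)$ and $\lambda\in(0,2)$. Iteration $k$ uses a trial point $w_k=x_k+\tau_kd_k$, with $\tau_k\in(0,1]$ found by backtracking from $1$. It performs one of three updates.

- A *blind* update, $k\in K_0$, sets $x_{k+1}=x_k+d_k$. Consecutive blind indices $k<k'$ satisfy $\|Rx_{k'}\|\le c_0\|Rx_k\|$.
- An *educated* update sets $x_{k+1}=w_k$. It requires $\|Rw_k\|\le c_1\|Rx_k\|$.
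- A *safeguard* update is taken when neither of these applies and $\rho_k:=\langle Rw_k,x_k-Tw_k\rangle\ge\sigma\|Rw_k\|\|Rx_k\|$. It sets
$$x_{k+1}=x_k-\lambda\frac{\rho_k}{\|Rw_k\|^2}Rw_k=x_k+\lambda(\Pi_{C_{w_k}}x_k-x_k).$$

A safeguard update does not increase the distance to any point of $C_{w_k}$. Since $R$ is nonexpansive, all three updates satisfy
$$\|x_{k+1}-x_k\|\le2\|Rx_k\|+4\|d_k\|.\tag{1}$$
A run is *nonterminating* if no $x_k$ and no $w_k$ is a fixed point.

**Theorem III.1** ([1, §VI-A]). *If $\operatorname{fix}T\ne\emptyset$ and $\|d_k\|\le D\|Rx_k\|$ for all $k$, then $(x_k)$ converges weakly to a fixed point and $\sum_k\|Rx_k\|^2<\infty$. The sequence is quasi-Fejér monotone, so $\|x_k-z\|$ converges for every $z\in\operatorname{fix}T$.*

## IV. Construction of the operator

### A. Sliding and folding

For $n\ge1$ let
$$\varepsilon_n=100^{-n},\qquad\delta_n=\varepsilon_n^3,\qquad N_n=n/\delta_n.$$
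*Stage $n$* is a list of $2N_n+1$ pairs $(a,\vartheta)$ that starts at $(n,0)$. First $a$ decreases to $\varepsilon_n$ in $N_n$ equal steps (the *slide*). Then $\vartheta$ increases to $\pi/4$ in $N_n$ equal steps (the *fold*).

Number the pairs of all stages consecutively by $j=1,2,\dots$. Let $n(j)\le j$ be the stage of $j$, and let $J_n$ be the last index of stage $n$. If the $j$-th pair is $(a,\vartheta)$ and $n=n(j)$, define
$$h_j(x)=\|P_nx\|\sin\vartheta-(\langle x,e_{n+1}\rangle+a)\cos\vartheta,\qquad S_j=\{x:h_j(x)\le0\}.$$
Let $\tilde h_j$ be the same function with $\|P_nx\|$ replaced by $(\|P_nx\|^2+\delta_n^2)^{1/2}-\delta_n$, and put
$$Z_j=\{x:\tilde h_i(x)\le0\text{ for all }i\le j\}.$$

**Lemma IV.1.** *Let $n=n(j)$.*

1. *Both $h_j$ and $\tilde h_j$ are convex $1$-Lipschitz functions of $P_{n+1}x$. Moreover, $h_j-\delta_n\le\tilde h_j\le h_j$ and $h_j(0)=\tilde h_j(0)\le-\varepsilon_n/\sqrt2$.*
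2. *$\operatorname{dist}(x,S_j)\le\sqrt2\,[h_j(x)]_+$.*
3. *Let $\|x\|\le n$. If $j$ is the first index of its stage, then $x\in S_j$. Otherwise $h_j(x)\le h_{j-1}(x)+\delta_n$.*

*Proof.* Part 1 follows from the definitions, since $a\ge\varepsilon_n$ and $\cos\vartheta\ge1/\sqrt2$. For part 2, move $x$ along $e_{n+1}$. For part 3, the first set of the stage is $\{x:\langle x,e_{n+1}\rangle\ge-n\}$. A slide step changes the function by at most $n/N_n=\delta_n$. A fold step changes it by at most $(n+\varepsilon_n)\pi/(4N_n)\le\delta_n$. ∎

Successive projections onto these sets lose very little norm.

**Lemma IV.2.** *Let $J=J_n$, let $z_J\in Z_J$ with $\|z_J\|\le n$, and set $z_{j+1}=\Pi_{S_{j+1}}z_j$. Then for all $j\ge J$,*
$$z_j\in Z_j\qquad\text{and}\qquad\|P_{n+1}z_J\|-\varepsilon_n/49\le\|z_j\|\le n.$$

*Proof.* See Appendix A. ∎

### B. A smooth convex function

Let $\phi(t)=\frac12\int_0^{[t]_+}e^{-1/s}\,ds$. This function is convex and $C^\infty$, and it is strictly increasing on $[0,\infty)$. It satisfies $0\le\phi',\phi''\le\frac12$, and $\phi'(t)\le t/5$ for $t\ge0$. Every derivative of positive order of $\phi\circ\tilde h_j$ is bounded on $\mathcal H$.

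Choose weights $\gamma_j\in(0,1]$ recursively, so small that the derivatives of orders $1,\dots,j+1$ of $\gamma_j\,\phi\circ\tilde h_j$ are bounded by $2^{-j}$, and
$$\gamma_{j+1}\le\ell_j/j^2,\qquad\text{where }\ell_j:=\gamma_j\phi(\delta_{n(j)}).\tag{2}$$
In particular $\gamma_{j+1}\le\gamma_j/2$ and $\ell_{j+1}\le\ell_j/(2j^2)$. Define
$$g=\sum_{j\ge1}\gamma_j\,\phi\circ\tilde h_j,\qquad f=\phi\circ g,\qquad R=\nabla f,\qquad T=\mathrm{id}-R.\tag{3}$$
The function $g$ is convex and $C^\infty$, with $\|\nabla g\|\le1$ and $\|\nabla^2g\|\le1$.

**Lemma IV.3.**

1. *The function $f$ is convex and $C^\infty$, the operator $T$ is FNE, and $\operatorname{fix}T=\operatorname{argmin}f=\{0\}$.*
2. *If $g(x)\le\ell_j$, then $\tilde h_i(x)\le\delta_{n(j)}$ for all $i\le j$.*
3. *If $z\in Z_j$ and $\|z\|\le j$, then $g(z)\le\ell_j/j$.*
4. *If $x\ne0$ and $t=g(x)$, then*
$$\frac{t}{2\|x\|}e^{-1/t}\le\|Rx\|\le\frac12e^{-1/t}\le\frac{\|x\|}5.\tag{4}$$
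5. *Fix $M,D,\nu>0$. Then $\|Rw\|\ge(1-o(1))\|Rx\|$ as $g(x)\to0$, uniformly over $0<\|x\|\le M$ and $\|w-x\|\le D\|Rx\|^\nu$.*

*Proof.* 1. We have $g(0)=0$. If $g(x)=0$, then $\tilde h_{J_n}(x)\le0$ for every $n$, which gives
$$\|P_nx\|\le\langle x,e_{n+1}\rangle+\varepsilon_n+\delta_n\to0.$$
Hence $x=0$. The Hessian $\nabla^2f=\phi''(g)\nabla g\otimes\nabla g+\phi'(g)\nabla^2g$ lies between $0$ and $\mathrm{id}$, so $\mathrm{id}-2\nabla f$ is nonexpansive.

2. For $i\le j$ we have $\gamma_i\phi(\tilde h_i(x))\le\ell_j\le\gamma_i\phi(\delta_{n(j)})$.

3. The first $j$ terms of $g(z)$ vanish, and $\phi(\tilde h_i(z))\le j/2$ for all $i$. Thus $g(z)\le j\gamma_{j+1}\le\ell_j/j$.

4. Use $Rx=\phi'(t)\nabla g(x)$ and $t\le\langle\nabla g(x),x\rangle\le\|x\|$.

5. Let $t=g(x)$. By (4), $r:=\|w-x\|\le De^{-\nu/t}=o(t^2)$. Therefore
$$\frac{\phi'(g(w))}{\phi'(t)}\ge\exp\Big(-\frac r{t(t-r)}\Big)\to1,\qquad\frac{\|\nabla g(w)\|}{\|\nabla g(x)\|}\ge1-\frac{Mr}t\to1.\qquad∎$$

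### C. Fejér sequences of finite order

The next definition lets a method use any number of half-spaces $C_w$, generated anywhere in the space. It only forbids residuals smaller than a fixed power of the current one.

**Definition IV.4.** A sequence $(x_k)$ is *Fejér of finite order* if there are $p\ge1$, $D\ge0$, $c\in[0,1)$ and $K_0\subseteq\mathbb N$ such that the following hold for all large $k$.

- (a) $\|Rx_{k+1}\|\ge\|Rx_k\|^p$.
- (b) If $k\notin K_0$, then $\|x_{k+1}-z\|\le\|x_k-z\|$ for every $z\in\bigcap\{C_w:\|Rw\|\ge\|Rx_k\|^p\}$.
- (c) If $k\in K_0$, then $\|x_{k+1}-x_k\|\le D\|Rx_k\|^{1/p}$, and the next index $k'\in K_0$, if there is one, satisfies $\|Rx_{k'}\|\le c\|Rx_k\|$.

The key step is to show that such sequences track the projections of Lemma IV.2.

**Lemma IV.5.** *Let $n\ge1$. Suppose that $\|x_k\|\le n$ for all $k$, that $g(x_0)>\ell_{J_n}$, and that $g(x_k)\to0$. Suppose also that for all $k$ we have $g(x_{k+1})\ge g(x_k)/n$ and*
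$$\|x_{k+1}-z\|\le\|x_k-z\|+r_k\quad\text{whenever }g(z)\le g(x_k)/n,\tag{5}$$
*where $r_k\ge0$ and $\sum_kr_k\le\varepsilon_n/10$. Put $k_j=\min\{k:g(x_k)\le\ell_j\}$.*

*Then there are points $z_j$ with $\frac23\varepsilon_n\le\|z_j\|\le n$ such that*
$$\|x_k-z_{j+1}\|\le\varepsilon_n/6\qquad\text{for }j\ge J_n\text{ and }k_j\le k\le k_{j+1}.\tag{6}$$
*In particular, $\liminf_k\|x_k\|\ge\varepsilon_n/2$.*

*Proof.* See Appendix A. ∎

**Theorem IV.6** (No norm convergence at finite order). *Let $T$ be as in (3). If $(x_k)$ is bounded and Fejér of finite order, $x_k\ne0$ for all $k$, and $Rx_k\to0$, then $\liminf_k\|x_k\|>0$.*

*Proof.* Let $M=\sup_k\|x_k\|$ and $t_k=g(x_k)>0$. By (4), $t_k\to0$, and $\|Rx_k\|\ge e^{-2/t_k}$ for large $k$. For such $k$, (4) also gives
$$\|Rw\|\ge\|Rx_k\|^p\quad\Longrightarrow\quad g(w)\ge t_k/(2p).$$
By (a), it follows that $t_{k+1}\ge t_k/(2p)$. If $w$ is as above and $g(z)\le t_k/(4p)$, convexity of $g$ yields
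$$\langle Rw,w-z\rangle\ge\phi'(g(w))\,(g(w)-g(z))\ge\tfrac12\phi'(g(w))\,g(w)\ge\phi'(g(w))^2\ge\|Rw\|^2.$$
So $z\in C_w$. Hence (5) holds for all large $k$ and every $n\ge4p$, with $r_k=\|x_{k+1}-x_k\|$ for $k\in K_0$ and $r_k=0$ otherwise.

There are arbitrarily large indices $m$ with $t_m=\max_{k\ge m}t_k$. For a large such $m$, (c) and (4) give
$$\sum_{k\ge m}r_k\le\frac{De^{-1/(pt_m)}}{1-c^{1/p}}\le t_m.$$
Let $n$ be the least integer with $\ell_{J_n}<t_m$. Taking $m$ large ensures $n\ge\max\{M,4p\}$. By minimality of $n$,
$$t_m\le\ell_{J_{n-1}}\le\varepsilon_{n-1}^3\le\varepsilon_n/100.$$
Lemma IV.5 therefore applies to $(x_k)_{k\ge m}$. ∎

## V. Failure of norm convergence

### A. The SuperMann scheme

**Theorem V.1.** *Let $T$ be as in (3). Consider any nonterminating run of SuperMann, with any starting point and parameters, such that*
$$\|d_k\|\le D\|Rx_k\|^\nu\qquad\text{for all }k,$$
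*for some $D\ge0$ and $\nu\in(0,1]$. Then $(x_k)$ does not converge to $0$ in norm. If $\nu=1$, it converges weakly to $0$ and $\lim_k\|x_k\|>0$.*

*Proof.* Suppose that $x_k\to0$. By (1) and the bound $\|Rx_k\|\le1/2$, both $w_k$ and $x_{k+1}$ lie within $(2+4D)\|Rx_k\|^\nu$ of $x_k$. For large $k$, Lemma IV.3(5) gives
$$\min\{\|Rw_k\|,\|Rx_{k+1}\|\}>\max\{c_1,\tfrac12\}\|Rx_k\|\ge\|Rx_k\|^2.$$
So educated updates eventually cease, and Definition IV.4 holds with $p=\max\{2,1/\nu\}$ and $c=c_0$. This contradicts Theorem IV.6. The last claim follows from Theorem III.1. ∎

The directions may be random, or computed with knowledge of the solution. Only the behavior of $T$ near its fixed point was used, so examples of this kind are dense.

**Corollary V.2.** *Let $T_0$ be FNE with $T_00=0$, and let $\eta\in(0,1)$. There is an FNE operator $T_1$ with $\operatorname{fix}T_1=\{0\}$ and $\|T_1x-T_0x\|\le\eta(2+\|x\|)$ for all $x$, for which Theorem V.1 holds.*

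*Proof.* Write $R_0=\mathrm{id}-T_0=(\mathrm{id}+A)^{-1}$ with $A$ maximally monotone, and put
$$Q=(\mathrm{id}+A+\eta\,\partial\|\cdot\|)^{-1}.$$
Then $Q$ is FNE and vanishes on the ball of radius $\eta$. Also $Qx=R_0(x-\eta u)$ for some $\|u\|\le1$, so $\|Qx-R_0x\|\le\eta$.

Let $R_1=(1-\eta)Q+\eta R$ and $T_1=\mathrm{id}-R_1$. The distance bound follows, and $\langle R_1x,x\rangle>0$ for $x\ne0$. Near $0$ we have $R_1=\eta R$, so there the half-spaces of $T_1$ contain those of $T$. The proof of Theorem V.1 applies unchanged. ∎

### B. Classical methods

**Theorem V.3.** *Let $f$ and $T$ be as in (3), and let $x_0\ne0$ be arbitrary. The trajectory stays bounded away from $0$ in each of the following cases.*

1. *KM iterations $x_{k+1}=x_k-\lambda_kRx_k$ with $\lambda_k\in[0,2]$.*
2. *The gradient flow $\dot x=-\nabla f(x)$ with $x(0)=x_0$.*
3. *Proximal iterations $x_{k+1}=\operatorname{prox}_{t_kf}x_k$ with $0\le t_k\le C(1+\sum_{i<k}t_i)^q$, for some $C,q\ge0$.*
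4. *The $\mathcal H$-components of the iterates, from any point $(x_0,s_0)\in\mathcal H\times\mathbb R$, of $\Pi_U\Pi_V$ and of $\mathrm{id}-\Pi_U+\Pi_V(2\Pi_U-\mathrm{id})$. Here $U=\mathcal H\times\{0\}$ and $V=\operatorname{epi}f$.*

*Moreover, the Cesàro means of $(T^kx_0)$ do not converge in norm.*

*Proof.* See Appendix B. ∎

Under the usual divergence conditions on the stepsizes, all these trajectories converge weakly to $0$, so none converges in norm. Part 3 covers bounded stepsizes and also, for example, $t_k=2^{2^k}$.

### C. Sharpness

The bound on the directions cannot be dropped, and the limiting distance cannot be made uniform. The degeneracy of $f$ at its minimizer is also unavoidable.

**Proposition V.4.**

1. *For $T$ as in (3) and any $x_0\ne0$, there is a nonterminating run of SuperMann with unrestricted directions such that $\|x_{k+1}\|\le\|x_k\|/2$ for all $k$.*
2. *For every FNE operator $T$ with $\operatorname{fix}T=\{0\}$ and every $r>0$, we have $\inf_{\|x\|=r}\lim_k\|T^kx\|=0$.*
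3. *Let $f$ be any convex function with $1$-Lipschitz gradient and $\nabla f(0)=0$. If its Hessian exists and is Lipschitz near $0$, and $\nabla^2f(0)\ne0$, then some orbit of $\mathrm{id}-\nabla f$ with $x_0\ne0$ converges to $0$ R-linearly.*

*Proof.* See Appendix B. ∎

### D. Comparisons with other examples

*1) Examples with a chosen starting point.* Theorem V.3 extends the conclusions of [3]–[10] from suitable starting points to all nontrivial ones, with a single function. It does not retain the conic structure that some of those examples have. The slow rotation is taken from Baillon [4] and Hundal [6]. The comparison with successive projections in Lemma IV.5 is a variant of the estimate for Moreau's catching-up algorithm [12]. Building smooth convex functions from nested sets is also an established technique; see [13].

*2) Products of projections.* The closest result we know that covers all starting points is due to Kopecká and Paszkiewicz [14]. They construct three orthogonal projections such that every nonzero point has a norm-divergent sequence of products. The order of the factors depends on the point, whereas here one operator is iterated.

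*3) Methods not covered.* We make no claim about momentum methods, so we do not extend [11]. Anchored methods such as Halpern's converge in norm for every nonexpansive operator with a fixed point [2].

## VI. Slow residuals in the plane

Square summability implies $\min_{i\le k}\|Rx_i\|=o(1/\sqrt k)$. Already in $\mathbb R^2$, one operator makes this sharp for all runs.

**Theorem VI.1.** *Let $\omega_k>0$ with $\omega_k\to0$. There is an FNE operator on $\mathbb R^2$ with a unique fixed point such that every nonterminating run of SuperMann with $\sup_k\|d_k\|/\|Rx_k\|<\infty$ satisfies*
$$\limsup_{k\to\infty}\ \frac{\sqrt k}{\omega_k}\ \min_{i\le k}\|Rx_i\|=\infty.$$
*In particular, for $\omega_k=1/\log(k+2)$, every such run has $\sum_k\|Rx_k\|^p=\infty$ for all $p\in(0,2)$.*

*Proof.* See Appendix C. ∎

For plain iterations, Davis and Yin [15] proved essential sharpness of the rate with an infinite-dimensional example and a chosen starting point. Gu and Yang [16] attain the worst case at a given horizon with a planar rotation that depends on the horizon. We superpose such rotations, each switched off on a small disk, so that every run has to cross infinitely many slow regions.

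## VII. Conclusions

The two global guarantees of SuperMann are optimal in a stronger sense than a worst-case bound. For each there is a fixed operator on which no nonterminating run with admissible directions does better. In the case of weak convergence, the operator is the gradient step of a smooth convex function on an infinite-dimensional space, and its only norm-convergent orbit is the constant one.

## Appendix A. Proofs of Section IV

**Proof of Lemma IV.2.** Every $S_j$ contains $0$, so $\|z_j\|$ is nonincreasing. Consider a stage $m>n$, and let $\mu\le m$ be the value of $\|P_mz_j\|$ when the stage begins.

During the slide, only coordinate $m+1$ changes. During the fold, the $P_{m+1}$-component is projected onto circular cones with apex $-\varepsilon_me_{m+1}$, axis $e_{m+1}$ and half-aperture $\pi/2-\vartheta$. The remaining coordinates do not change.

Let $\varrho$ be the distance of that component from the apex, and let $\psi$ be its angle with the axis. Then $\|P_mz_j\|=\varrho\sin\psi$. When the fold begins, $\varrho\ge\mu$ and $\psi\le\pi/2$. Each projection reduces $\psi$ by some $\Delta\in[0,\pi/(4N_m)]$ and multiplies $\varrho$ by $\cos\Delta$. The point stays in the same half-plane through the axis.

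Thus every projection in stage $m$ multiplies $P_mz_j$ by a number in $[0,1]$. The functions $\tilde h_i$ of earlier stages are convex functions of $P_mx$ that are negative at $0$, so they remain nonpositive. Within stage $m$ the sets $S_i$ decrease, and $\tilde h_i\le h_i$. By induction, $z_j\in Z_j$.

Throughout the fold,
$$\varrho\ge\mu\cos^{N_m}\!\Big(\frac\pi{4N_m}\Big)\ge\mu\Big(1-\frac1{N_m}\Big)\ge\mu-\varepsilon_m.$$
Hence $\|P_{m+1}z_j\|\ge\mu-2\varepsilon_m$ throughout stage $m$. The total loss over all stages $m>n$ is at most $2\sum_{m>n}\varepsilon_m\le\varepsilon_n/49$. ∎

**Proof of Lemma IV.5.** The values $g(x_k)$ are positive and tend to $0$. So the indices $k_j$ are finite, nondecreasing and unbounded. Put $y_j=x_{k_j}$ and $J=J_n$.

*Step 1: a remainder survives stage $n$.* Since $k_J\ge1$,
$$g(y_J)\ge g(x_{k_J-1})/n>\ell_J/n\ge\ell_J/J.$$
By Lemma IV.3(3), $y_J\notin Z_J$. So $\tilde h_i(y_J)>0$ for some $i\le J$, and Lemma IV.1(1) gives
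$$\|P_{n+1}y_J\|>\varepsilon_n/\sqrt2.$$

*Step 2: the comparison sequence.* Let $z_J=(1-2\varepsilon_n^2)y_J$. By convexity and Lemma IV.3(2),
$$\tilde h_i(z_J)\le\delta_n-2\varepsilon_n^2\cdot\varepsilon_n/\sqrt2<0\qquad(i\le J).$$
Thus $z_J\in Z_J$. We also have $\|P_{n+1}z_J\|\ge0.7\varepsilon_n$ and $\|y_J-z_J\|\le2n\varepsilon_n^2\le\varepsilon_n/50$. Set $z_{j+1}=\Pi_{S_{j+1}}z_j$. Lemma IV.2 gives $z_j\in Z_j$ and $\frac23\varepsilon_n\le\|z_j\|\le n$.

*Step 3: one comparison step.* Let $j\ge J$. If $k<k_{j+1}$, Lemma IV.3(3) gives
$$g(z_{j+1})\le\ell_{j+1}/(j+1)\le g(x_k)/n.$$
So (5) applies with $z=z_{j+1}$, and
$$\|x_k-z_{j+1}\|\le\|y_j-z_{j+1}\|+\sum_{i=k_j}^{k-1}r_i\qquad(k_j\le k\le k_{j+1}).\tag{7}$$
Put $s_j=\operatorname{dist}(y_j,S_{j+1})$ and $v=z_j-z_{j+1}$. The vector $v$ is an outer normal to $S_{j+1}$ at $z_{j+1}$, so $\langle y_j-z_{j+1},v\rangle\le s_j\|v\|$. Therefore
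$$\|y_j-z_{j+1}\|^2=\|y_j-z_j\|^2+2\langle y_j-z_{j+1},v\rangle-\|v\|^2\le\|y_j-z_j\|^2+s_j^2.\tag{8}$$

*Step 4: summing the errors.* If $j+1$ is the first index of a stage, then $s_j=0$ by Lemma IV.1(3). Otherwise $j$ and $j+1$ lie in the same stage $m>n$. Lemmas IV.3(2) and IV.1 then give, in turn,
$$h_j(y_j)\le2\delta_m,\qquad h_{j+1}(y_j)\le3\delta_m,\qquad s_j^2\le18\delta_m^2.$$
Using $m\varepsilon_m\le1/100$, we obtain
$$\sum_{j\ge J}s_j^2\le\sum_{m>n}36m\varepsilon_m^3\le0.36\sum_{m>n}\varepsilon_m^2\le(\varepsilon_n/100)^2.$$
Now combine (7) and (8) inductively, using $\sqrt{(u+r)^2+s^2}\le\sqrt{u^2+s^2}+r$. For all $j$ and $k$ as in (6),
$$\|x_k-z_{j+1}\|\le\|y_J-z_J\|+\Big(\sum_{i\ge J}s_i^2\Big)^{1/2}+\sum_ir_i\le\Big(\frac1{50}+\frac1{100}+\frac1{10}\Big)\varepsilon_n<\frac{\varepsilon_n}6.\qquad∎$$

## Appendix B. Proofs of Section V

**Proof of Theorem V.3.** In parts 1–3 the norm is nonincreasing, so it suffices to rule out convergence to $0$. Assume such convergence. By Theorem IV.6, we reach a contradiction once we show that the iterates are nonzero and Fejér of finite order. We take $K_0=\emptyset$.

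*Part 1.* By (4), $\|x_{k+1}\|\ge\frac35\|x_k\|>0$. Each step is a relaxed projection onto $C_{x_k}$, which gives (b). Lemma IV.3(5) gives (a) with $p=2$.

*Part 2.* Let $x_k=x(k)$. These points are nonzero by uniqueness of solutions. The quantity $\|Rx(t)\|$ is nonincreasing, so $\|x(t)-x_k\|\le\|Rx_k\|$ on $[k,k+1]$. For large $k$, Lemma IV.3(5) gives $\|Rx(t)\|\ge\|Rx_k\|^2$ on this interval. This proves (a) with $p=2$. Every $z$ as in (b) then lies in each $C_{x(t)}$, so
$$\tfrac d{dt}\|x(t)-z\|^2=-2\langle Rx(t),x(t)-z\rangle\le0.$$

*Part 3.* We have $x_k=x_{k+1}+t_kRx_{k+1}$. Hence no iterate vanishes, and the step does not increase the distance to any point of $C_{x_{k+1}}$. Since $R$ is monotone and nonexpansive,
$$\|Rx_{k+1}\|\le\|Rx_k\|\le(1+t_k)\|Rx_{k+1}\|.$$
Summing the inequalities $\|x_{i+1}\|^2\le\|x_i\|^2-2t_i\|Rx_{i+1}\|^2$ gives $\sum_{i<k}t_i\le\|x_0\|^2/\|Rx_k\|^2$. So $1+t_k\le\|Rx_k\|^{-2q-1}$ for large $k$. Conditions (a) and (b) hold with $p=2q+2$.

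*Part 4.* The projection $(u,s')=\Pi_V(x,s)$ satisfies
$$(x,s)-(u,s')=t(\nabla f(u),-1)\qquad\text{for some }0\le t\le\|(x,s)\|.$$
Thus $u=\operatorname{prox}_{tf}x$. Both operators in part 4 are nonexpansive and fix the origin, so their orbits are bounded. Their $\mathcal H$-components are therefore proximal iterations with bounded stepsizes, and part 3 applies.

*Cesàro means.* The orbit $x_k=T^kx_0$ is bounded, and $Rx_k\to0$. As in part 1, it is nonzero and Fejér of finite order. The proof of Theorem IV.6 shows that a tail satisfies the hypotheses of Lemma IV.5 for some $n$. We discard the earlier terms, which does not affect convergence of the means.

We claim that $k_j/k_{j+1}\to0$. Let $j$ be large. For $k<k_j$, (4) gives $\|Rx_k\|\ge e^{-2/\ell_j}$. Since $\sum_k\|Rx_k\|^2\le n^2$,
$$k_j\le n^2e^{4/\ell_j}.$$
Put $\ell=\ell_{j+1}$. The first iterate with $g\le2n\ell$ has $g>2\ell$. The values of $f$, and hence of $g$, are nonincreasing along the orbit. So by (4) each later step lowers $g$ by at most $e^{-1/(2n\ell)}$. Therefore
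$$k_{j+1}\ge\ell\,e^{1/(2n\ell)}.$$
The claim follows from $\ell_{j+1}\le\ell_j/j^2$.

By (6), the mean of $x_0,\dots,x_{k_{j+1}}$ is within $\varepsilon_n/6+o(1)$ of $z_{j+1}$. Its norm is thus at least $\varepsilon_n/2-o(1)$. The means converge weakly to $0$, so they do not converge in norm. ∎

**Proof of Proposition V.4.**

*Part 1.* Take $c_0=c_1=0$ and $\lambda=1$, and write $T=(\mathrm{id}+A)^{-1}$. As $t\to\infty$, the point $u=(\mathrm{id}+tA)^{-1}x_k$ converges in norm to the projection of $x_k$ onto $\operatorname{zer}A=\{0\}$ [2, Ch. 23]. Choose $t$ with $\|u\|\le\|x_k\|/2$, and put
$$w_k=u+(x_k-u)/t,\qquad d_k=w_k-x_k.$$
Then $Tw_k=u$ and $Rw_k=(x_k-u)/t\ne0$. By (4), $u\ne0$ and
$$\rho_k=\|Rw_k\|\|x_k-u\|\ge\|Rw_k\|\|Rx_k\|.$$
So the safeguard update is accepted with $\tau_k=1$, and it gives $x_{k+1}=u$.

*Part 2.* Fix $y\ne0$, and choose $k$ with $\frac34k\|Ry\|^2>r^2$. For $\lambda\in[\frac12,1)$, the map $T_\lambda=\mathrm{id}-\lambda R$ is a homeomorphism because $\lambda R$ is a contraction. Residual norms do not increase along its orbits, so the Fejér inequality gives
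$$\|T_\lambda^{-k}y\|^2\ge\lambda(2-\lambda)k\|Ry\|^2>r^2.$$
The path $s\mapsto T_\lambda^{-k}(sy)$, $s\in[0,1]$, therefore contains a point $x$ of norm $r$. For this point,
$$\|T^kx\|\le\|T_\lambda^kx\|+k(1-\lambda)r\le\|y\|+k(1-\lambda)r.$$
Take $y$ small and then $\lambda$ close to $1$.

*Part 3.* We use the Lyapunov–Perron method. Write $x-\nabla f(x)=Bx+N(x)$ with $B=\mathrm{id}-\nabla^2f(0)$. For some $L$ and all $x,y$ near $0$,
$$\|N(x)-N(y)\|\le L\max\{\|x\|,\|y\|\}\,\|x-y\|.$$
Choose $\mu\in(0,1)$ such that the spectral projection $E$ of $B$ for $[0,\mu]$ is nonzero. Fix $v\in\operatorname{ran}E$ of norm $r/2$. On the sequences with $\sup_k\mu^{-k}\|x_k\|\le r$, define
$$\Phi(x)_k=B^kv+\sum_{i<k}B^{k-1-i}EN(x_i)-\sum_{i\ge k}B^{k-1-i}(\mathrm{id}-E)N(x_i).$$
Negative powers are taken on $\ker E$. In both sums, the operator applied to $N(x_i)$ has norm at most $\mu^{k-1-i}$.

If $r$ is small and $Lr\le(\mu-\mu^2)/2$, then $\Phi$ maps this set into itself and is a $\frac12$-contraction in the weighted norm. Its fixed point satisfies $x_{k+1}=Bx_k+N(x_k)$, $\|x_k\|\le r\mu^k$ and $Ex_0=v\ne0$. ∎

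## Appendix C. Proof of Theorem VI.1

*The operator.* Identify $\mathbb R^2$ with $\mathbb C$. For $b\in(0,1)$, let $R_b$ be the resolvent of the maximally monotone operator $v\mapsto\mathrm iv/b+b\,\partial|\cdot|(v)$. It is FNE and vanishes for $|x|\le b$. For $|x|>b$, the value $v=R_bx$ is nonzero and satisfies
$$x=(1+b/|v|+\mathrm i/b)\,v.$$
Consequently
$$|v|\le b|x|,\qquad\langle v,x\rangle=|v|(|v|+b),\qquad|v|\ge b|x|/4\ \text{ if }|x|\ge2b.\tag{9}$$
The quotient $v/x$ lies in the fourth quadrant. Hence $\langle R_bx,R_{b'}x\rangle\ge0$ for all $b$ and $b'$.

Let $b_0=1/16$. Choose $0<b_n\le b_{n-1}^3$ so small that
$$\omega_k\le4^{-n}b_{n-1}^2\qquad\text{for all }k\ge1/b_n.\tag{10}$$
Set $R=\sum_{n\ge1}2^{-n}R_{b_n}$ and $T=\mathrm{id}-R$. Then $T$ is FNE and $\operatorname{fix}T=\{0\}$.

Fix $n$, and write $\bar b=b_{n-1}$ and $b=b_n$. Since the terms of $R$ have nonnegative inner products, (9) gives
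$$|Rx|\ge2^{-n-2}b|x|\qquad\text{if }|x|\ge\bar b/8.\tag{11}$$
On the disk $|x|\le\bar b$, the first $n-1$ terms vanish. There $R$ is $2^{1-n}$-Lipschitz, $|Rx|\le b|x|$, and $\langle Rx,x\rangle\le2^{2-n}b^2|x|$. With (11), this yields
$$\langle Rx,x\rangle\le16b\,|Rx|\qquad\text{if }\bar b/8\le|x|\le\bar b.\tag{12}$$

*Every run crosses the annuli.* Consider a nonterminating run with $|d_k|\le D|Rx_k|$, and put $D'=2+4D$. By Theorem III.1, $x_k\to0$. Since $|Rx|=o(|x|)$ as $x\to0$, (1) gives $|x_{k+1}|\ge\frac23|x_k|$ for large $k$.

Let $n$ be large. Let $k''$ be the first index with $|x_{k''}|<\bar b/4$, and let $k'<k''$ be the last earlier index with $|x_{k'}|>\bar b/2$. No iterate is zero, so $k'\to\infty$ as $n\to\infty$. Hence $|x_{k'+1}|\ge\bar b/3$.

*Crossing is slow.* For $k'<k<k''$ we have $\bar b/4\le|x_k|\le\bar b/2$ and $|w_k-x_k|\le Db\le\bar b/8$. We bound the decrease of $|x_k|^2$ for each type of update in this range.

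- There is no educated update, because $|Rw_k|\ge(1-2^{1-n}D)|Rx_k|>c_1|Rx_k|$.
- The blind updates have total length at most $Db/(1-c_0)=o(\bar b^2)$. Together they lower the squared norm by $o(\bar b^2)$.
- A safeguard update moves a distance at most $D'b$ along $-Rw_k$. By (12), $\langle Rw_k,x_k\rangle\le(16+D)b\,|Rw_k|$. So it lowers the squared norm by at most $2D'(16+D)b^2$.

The total decrease from $k'+1$ to $k''$ is at least $\bar b^2/9-\bar b^2/16$. Therefore $k:=k''-1$ satisfies $k\ge\kappa\bar b^2/b^2$ for some $\kappa>0$ independent of $n$. In particular $k\ge1/b$ for large $n$.

All iterates up to index $k$ have modulus at least $\bar b/4$. By (11) and (10),
$$\sqrt k\,\min_{i\le k}|Rx_i|\ge\sqrt\kappa\,2^{-n-4}\,\bar b^2\ge\sqrt\kappa\,2^{n-4}\omega_k.$$
Letting $n\to\infty$ proves the first claim. If $\sum_k|Rx_k|^p<\infty$, then $\min_{i\le k}|Rx_i|=O(k^{-1/p})$. For $p<2$ this contradicts the first claim with $\omega_k=1/\log(k+2)$. ∎
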